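# Stable Graphical Newton

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a computational graph with $N$ vertices and bounded tree-width, the Newton step takes $O(N)$ arithmetic operations, but the known error bounds can require $\Omega(N)$ bits of precision. We show that $O(\log (N/\varepsilon))$ bits suffice, whatever the conditioning. For tree-width $\mathrm{tw}$, a randomized algorithm with $\tilde O(N\,\mathrm{tw}^{\omega})$ bit operations returns the exact Newton step of an objective whose local derivatives each differ from the given ones by a relative amount $\varepsilon$. It rests on a componentwise backward stable solver, of the same cost, for arbitrary linear systems of small tree-width.

## I. Introduction

In exact arithmetic, Newton's method is indifferent to the conditioning of the Hessian. This is a main reason for applying it to long compositions of functions, such as trajectories and deep networks.

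Srinivasan and Todorov [1] showed that the Newton step of such an objective solves a sparse Karush-Kuhn-Tucker [KKT] system, and gave a bound of $O(N\,\mathrm{tw}^3)$ arithmetic operations. They also noted two difficulties that this count leaves aside. Condition numbers can be exponential in the depth of the graph, and factorizations of indefinite matrices can be unstable.

For instance, consider the objective with inputs $a,b$,
$$f(a,b)=\tfrac12(s_n-1)^2+\tfrac12(b-1)^2,\qquad s_0\leftarrow a,\quad s_{i+1}\leftarrow s_i/2 .$$
Its Newton step at the origin is $(2^n,1)$. The data determine this step well: changing every local derivative by a relative amount $\varepsilon\ll 1/n$ changes each coordinate by a relative amount $O(n\varepsilon)$. Yet subtracting $4^{-n}$ from one zero entry of the KKT matrix makes it singular. A normwise error bound therefore says nothing until about $2n$ bits are carried, and the linear run-time becomes quadratic.

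Exact arithmetic has the same cost or worse. The adjoints that enter the KKT matrix can grow or decay exponentially along a chain, so merely writing that matrix exactly can take $\Omega(N^2)$ bits.

Gradients do not have this problem. In floating point, reverse-mode Automatic Differentiation [AD] returns the exact gradient for slightly perturbed local derivatives [2]. The question answered here is whether the Newton step admits the same guarantee in nearly linear time.

**Sparse elimination:** Systems of order $n$ and tree-width $k$ can be solved in $O(nk^3)$ field operations [3]. Solomonik [4] improved this to $O(nk^{\omega-1})$, where $\omega$ is the exponent of matrix multiplication, and left stability as an open question. Rahimi [5] inverts the Hessian of a deep network in time linear in its depth, and also warns of instability. Normwise stable methods, such as banded QR, and recent bit-complexity bounds for sparse systems [6] pay for the logarithm of the condition number, which here can be of order $N$.

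**Componentwise stability:** The notion that we need is componentwise backward error [7], [8]: zeros stay zero, and every other entry changes by a small relative amount. It is achieved for special classes, such as triangular matrices [8] and tridiagonal matrices (see [9], [10]).

For general matrices, Skeel [11] showed that elimination achieves it under a scaling that depends on the unknown solution. He also showed that iterative refinement achieves it when the system is neither too ill-conditioned nor too badly scaled. Sparse systems often violate these hypotheses [12].

The Newton step needs still more. Each Jacobian entry appears twice in the KKT matrix, so the backward error must be symmetric. The symmetric backward error [13] can be arbitrarily larger than the unstructured one [14].

**Overview:** We give a componentwise backward stable algorithm for every nonsingular system of tree-width $k$. It uses logarithmic precision and $\tilde O(nk^\omega)$ bit operations, and it preserves symmetry (Theorem 2). To our knowledge, no such result was known even for general pentadiagonal matrices. From it we obtain the Newton step and the inertia of the Hessian (Theorem 1).

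The proof has three main parts.

1. A tiny random relative perturbation makes every coordinate of the solution well-conditioned, even if the perturbation must be symmetric. The unsymmetric statement is essentially due to Cheung and Cucker [15].
2. Given a good diagonal scaling, we compute the coordinates from the largest to the smallest, and update each only $O(1)$ times. This order is that of the threshold decay method for diagonally dominant M-matrices [16], [17]. We assume nothing about signs or dominance.
3. We find the scaling by divide and conquer, restoring one separator vertex at a time. Each solve supplies the scaling for the next. Iwata, Ogasawara and Ohsaka [18] use this recursion for weighted matching.

## II. Notation

Let $\mathcal G$ be a directed acyclic graph with $N$ vertices. Write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for the parents and children of $v$, and $X$ for the set of parentless vertices, or inputs. Each vertex has a scalar state $S_v$; vector states are counted by their coordinates. As in [1], the objective is
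$$f(S_X)=\sum_v l_v(S_{v\cup \mathrm{pa}(v)}),\qquad S_v\leftarrow\varphi_v(S_{\mathrm{pa}(v)})\quad (v\notin X). \tag{1}$$

The moralization of $\mathcal G$ is the undirected graph in which each set $v\cup\mathrm{pa}(v)$ is a clique. We are given a tree-decomposition of it, with $O(N)$ bags and width $\mathrm{tw}\ge1$.

The *local derivatives* are the $O(N\,\mathrm{tw}^2)$ first and second partial derivatives of the functions $\varphi_v,l_v$ at the current point. They are the input to our algorithm. Any other such list, with symmetric second derivatives, belongs to an objective on $\mathcal G$ with the same current states. To see this, add to each local function a quadratic that vanishes at the current point.

Absolute values and inequalities between arrays are entrywise. We say that $\tilde A$ is *$\varepsilon$-near* $A$ if $|\tilde A-A|\le\varepsilon|A|$. The graph of a square matrix $A$ joins $i,j$ when $a_{ij}\neq0$ or $a_{ji}\ne0$. The matrix has *bandwidth* $\beta$ if $a_{ij}=0$ for $|i-j|>\beta$. It is *structurally nonsingular* if $\prod_i a_{i\pi(i)}\ne0$ for some permutation $\pi$. Its principal submatrix on $J$ is $A_J$.

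For nonsingular $A$ and $x=A^{-1}b$, define
$$\kappa(A,b)=\inf\{\kappa\ge1:\ |A^{-1}||A||x|\le\kappa|x|\}. \tag{2}$$
This number is unchanged by diagonal scalings of the equations and the unknowns.

The tolerance $\varepsilon$ is a small power of two, and constant factors in it are absorbed without comment. By "poly" we mean $(N/\varepsilon)^{O(1)}$, or $(n/\varepsilon)^{O(1)}$ for a system of order $n$. All numbers are binary floating-point numbers with mantissas of $O(\log(N/\varepsilon))$ bits. The exponents of the inputs are at most $E$ in absolute value, and those formed by the algorithms are at most $\mathrm{poly}\cdot E$.

Unlike in [1], $\tilde O$ hides only powers of $\log(NE/\varepsilon)$. The number $\omega\in(2,3]$ is any achievable exponent for multiplying integer matrices, for example $3$ or $2.372$. A randomized algorithm is stopped if it exceeds its stated resources.

## III. Newton step

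We first recall the KKT system. We then study its sensitivity under random perturbation, and reduce the main theorem to a statement about sparse linear systems.

### A. The KKT system

Define
$$g_a=\sum_v\partial_a l_v,\qquad \lambda_a=g_a+\sum_{v\in\mathrm{ch}(a)}\lambda_v\,\partial_a\varphi_v,\qquad W_{ab}=\sum_v\partial^2_{ab}l_v+\sum_{v\notin X}\lambda_v\,\partial^2_{ab}\varphi_v. \tag{3}$$
The middle equation is reverse-mode AD. We write it as $T\lambda=g$, where $T$ is unit triangular.

Let $C$ be the matrix with $(C\xi)_v=\sum_{a\in \mathrm{pa}(v)}\partial_a\varphi_v\,\xi_a-\xi_v$ for $v\notin X$. By [1, Theorem 1], the Newton step is the part $\xi_X$ of the solution of
$$\begin{bmatrix}W&C^{\mathsf T}\\ C&0\end{bmatrix}\begin{bmatrix}\xi\\ \nu\end{bmatrix}=\begin{bmatrix}-g\\0\end{bmatrix}. \tag{4}$$

The Hessian of $f$ is the restriction of $W$ to $\ker C$, parametrized by the inputs, and $C$ has full row rank. Hence the inertia of the matrix in (4) is that of the Hessian, together with $N-|X|$ further eigenvalues of each sign [19, Theorem 16.3]. In particular, one is nonsingular exactly when the other is.

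The graph of (4) has a tree-decomposition of width at most $\mathrm{tw}+1$. For each $v\notin X$, attach the leaf bag $\{\nu_v\}\cup v\cup\mathrm{pa}(v)$ to a bag containing the clique $v\cup\mathrm{pa}(v)$.

### B. Sensitivity

**Lemma 1 (Perturbation).** Let $\kappa=\kappa(A,b)$ and $\eta\kappa\le1/2$. If $(\tilde A,\tilde b)$ is $\eta$-near $(A,b)$ and $\tilde A$ is nonsingular, then $\tilde A^{-1}\tilde b$ is $4\eta\kappa$-near $x=A^{-1}b$.

*Proof.* The difference of the two solutions is the unique fixed point of
$$y\mapsto A^{-1}\big(\tilde b-b-(\tilde A-A)(x+y)\big).$$
Since $|b|\le|A||x|$, this map sends the box $|y|\le4\eta\kappa|x|$ into the box $|y|\le\eta\kappa(2+4\eta\kappa)|x|$, and thus into itself. So the fixed point lies in that box. ∎

**Dithering:** Let $L$ be a power of two. To *dither* a list of $m$ numbers is to multiply them by independent variables $t_1,\dots,t_m$, each uniform on $\{1+\varepsilon\ell/L:0\le\ell<L\}$. We always take $L=\mathrm{poly}$, and put $K=16L/\varepsilon$.

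**Lemma 2 (Dithering).** Let $q$ be a polynomial of degree at most two in each of $t_1,\dots,t_m$. With probability at least $1-4m/L$, we have $|t_i\,\partial q/\partial t_i|\le\frac K2|q|$ for all $i$, and $q(t)\ne0$ unless $q$ is the zero polynomial.

*Proof.* Suppose that $q$ is not the zero polynomial. By the Schwartz-Zippel lemma, $q(t)=0$ has probability at most $2m/L$.

Fix all the variables except $t_i$. If the restriction of $q$ is nonzero, it has at most two complex roots. Each root is at distance less than $\varepsilon/(2L)$ from at most one grid point. At every other grid point, $|t_i\,\partial q/\partial t_i|/|q|\le2\cdot2\cdot2L/\varepsilon$. A union bound over $i$ completes the proof. ∎

Let $A$ be obtained by dithering the $m$ nonzero entries of a structurally nonsingular matrix of order $n$, and let $b$ be independent of this dithering. Apply Lemma 2 to the $n+1$ determinants in Cramer's rule. With probability at least $1-4m(n+1)/L$, the matrix $A$ is nonsingular and $x=A^{-1}b$ satisfies
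$$|t_i\,\partial x/\partial t_i|\le K|x|\quad\text{for all } i. \tag{5}$$
For the variable that multiplies $a_{ij}$, the left side is the $i$th column of $|A^{-1}|$ times $|a_{ij}x_j|$. Summing over the entries gives
$$\kappa(A,b)\le mK. \tag{6}$$

In *symmetric dithering* of a symmetric matrix, $a_{ij}$ and $a_{ji}$ share a variable. The determinant is still a nonzero polynomial. Indeed, the permutations that give the same monomial differ by reversing cycles, so they contribute equal terms. Thus (5) holds with the same probability.

Now, however, (5) controls only symmetric changes of $A$. The next lemma shows that this is enough.

**Lemma 3 (Symmetric sensitivity).** Let $A$ be symmetric and nonsingular, with $m$ nonzero entries. Suppose that (5) holds, with one variable for each pair $\{i,j\}$. Then $\kappa(A,b)\le mK(1+mK)$.

*Proof.* Fix a coordinate $\ell$. Let $y^{\mathsf T}$ be row $\ell$ of $A^{-1}$, and put $F_{ij}=y_ia_{ij}x_j$. It suffices to show that $|F_{ij}|\le K(1+mK)|x_\ell|$ for all $i,j$.

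By (5), $|F_{ii}|\le K|x_\ell|$, and $|F_{ij}+F_{ji}|\le K|x_\ell|$ for $i\ne j$. Let $V_+$ and $V_-$ be the sets of indices at which $x_iy_i$ is positive and negative, respectively. Call a pair *crossing* if it has one index in each set. Since $F_{ij}F_{ji}=a_{ij}^2(x_iy_i)(x_jy_j)$, every non-crossing pair has $F_{ij}F_{ji}\ge0$, and hence $|F_{ij}|\le K|x_\ell|$.

We claim that
$$\sum_q\Big|\sum_{p\in V_+}F_{pq}\Big|\le(1+mK)|x_\ell|. \tag{7}$$
If $q\notin V_-$, every term of the inner sum is non-crossing. If $q\in V_-$, use the fact that $\sum_pF_{pq}$ equals $x_\ell$ for $q=\ell$ and zero otherwise. This replaces the inner sum by one over $p\notin V_+$, whose terms are again non-crossing. The claim follows.

Now let $i\in V_+$ and $j\in V_-$. Let a dot denote $t\,\partial/\partial t$ for the variable of $\{i,j\}$, so that $A\dot x+\dot Ax=0$. Multiply row $p$ by $y_p$, and sum over $p\in V_+$. As $j\notin V_+$, this gives
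$$F_{ij}=-\sum_q\Big(\sum_{p\in V_+}y_pa_{pq}\Big)\dot x_q .$$
The required bound follows from $|\dot x|\le K|x|$ and (7). For $i\in V_-$ and $j\in V_+$, exchange the two sets. ∎

### C. Stable Newton step

**Theorem 1 (Newton step).** Suppose that the Hessian of (1) is nonsingular at the current point. There is a randomized algorithm that uses mantissas of $O(\log(N/\varepsilon))$ bits and $\tilde O(N\,\mathrm{tw}^\omega)$ bit operations, with the following guarantee. With probability at least $1-\varepsilon$, it returns the exact Newton step, and the inertia of the Hessian, of an objective on $\mathcal G$ whose local derivatives are $\varepsilon$-near those of $f$.

The proof uses the next theorem, which is proved in Section IV.

**Theorem 2 (Sparse systems).** Let $A$ be structurally nonsingular of order $n$. Let a tree-decomposition of its graph be given, with $O(n)$ bags and width $k\ge1$. There is a randomized algorithm that uses mantissas of $O(\log(n/\varepsilon))$ bits and $\tilde O(nk^\omega)$ bit operations, such that for every $b$ the following hold with probability at least $1-\varepsilon$.

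1. It returns $\hat x$ with $\tilde A\hat x=\tilde b$, where $\tilde A$ is nonsingular and $(\tilde A,\tilde b)$ is $\varepsilon$-near $(A,b)$.
2. If $A$ is symmetric, then $\tilde A$ is symmetric, and the algorithm also returns its inertia.

> **Algorithm 1: Stable Graphical Newton step**
> 1. Dither the local derivatives, with one variable for $\partial^2_{ab}$ and $\partial^2_{ba}$ of each local function.
> 2. Evaluate $g,\lambda,W$ from (3) in floating point.
> 3. Solve (4) by Theorem 2, and return $\xi_X$.

*Proof of Theorem 1.* Let $m$ be the number of local derivatives. Let $g,T,\lambda,W,C$ denote the exact quantities for the dithered data. Each $g_a$, $\lambda_a$ and $W_{ab}$ has degree at most one in every dithering variable, because a path in $\mathcal G$ uses no edge twice. Apply Lemma 2 to all of them. With probability at least $1-\varepsilon$, three things hold.

First, each term of the sums defining $g_a$ and $W_{ab}$ is at most $K$ times the whole sum in absolute value. This is because the term equals $t\,\partial/\partial t$ of the sum, for one of the variables $t$.

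Second, $\kappa(T,g)\le\kappa_T:=2mK$. The numbers $(T^{-1})_{\ell a}\,\partial_al_v$ and $(T^{-1})_{\ell a}\,\lambda_v\partial_a\varphi_v$ are the derivatives $t\,\partial\lambda_\ell/\partial t$, so each is at most $K|\lambda_\ell|$ in absolute value. The bound then follows from
$$(|T||\lambda|)_a\le\sum_v|\partial_al_v|+2\sum_{v\in\mathrm{ch}(a)}|\lambda_v\partial_a\varphi_v| .$$

Third, every entry of the KKT matrix that was nonzero before dithering remains nonzero. Hence that matrix is structurally nonsingular.

Put $\eta=\varepsilon/\kappa_T$. Substitution with unit roundoff $u$ gives the exact solution for a matrix that is $O(Nu)$-near $T$ [8, Theorem 8.5]. By the first two facts and Lemma 1, some $u=1/\mathrm{poly}$ makes the computed $g,\lambda,W$ all $\eta$-near their exact values. Run Theorem 2 with tolerance $\eta$. Its output solves exactly a nonsingular symmetric system of the form (4), whose blocks $\tilde W,\tilde C,\tilde g$ are $O(\eta)$-near $W,C,g$.

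It remains to find local derivatives that produce this system. Rescale each constraint and its multiplier so that $\tilde C_{vv}=-1$. This changes neither $\xi$ nor the inertia. Take the other entries of $\tilde C$ as the new $\partial_a\varphi_v$, and multiply each $\partial_al_v$ by $\tilde g_a/g_a$, with the convention $0/0=1$. By Lemma 1, the resulting adjoints $\tilde\lambda$ are $O(\varepsilon)$-near $\lambda$.

Finally, multiply $\partial^2_{ab}l_v$ by $\tilde W_{ab}/W_{ab}$, and multiply $\partial^2_{ab}\varphi_v$ by $(\tilde W_{ab}/W_{ab})(\lambda_v/\tilde\lambda_v)$. Then (3) yields exactly $\tilde g,\tilde\lambda,\tilde W$, and every factor used is $1+O(\varepsilon)$. Section III-A identifies the output as the Newton step of this objective, and gives the inertia of its Hessian. Lines 1 and 2 cost $\tilde O(N\,\mathrm{tw}^2)$. ∎

## IV. Sparse systems

We first reduce Theorem 2 to banded matrices. We then solve a banded system whose scaling is known, and finally compute the scaling.

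### A. Reduction to a band

The reduction is a form of matrix stretching [20]; see also [3].

**Lemma 4 (Banding).** In time $\tilde O(nk)$, the system of Theorem 2 can be extended to a structurally nonsingular system of order at most $4n$ and bandwidth $O(k\log n)$, whose unknowns include $x$. For $\eta\le1/(2n)$, every nonsingular system that is $\eta$-near the extension determines the same $x$ as some nonsingular system that is $O(n\eta)$-near $(A,b)$.

*Proof.* List the vertices of a centroid bag first, and then list the remaining components recursively, one after another. At any position in this order, the earlier vertices with a neighbour at or after that position lie in $O(\log n)$ centroid bags. Let $p=O(k\log n)$ bound their number.

Cut the order into groups of $p$ consecutive vertices. Let $\chi_\tau$ consist of group $\tau$, together with the earlier vertices that have a neighbour in group $\tau$ or later. Then $|\chi_\tau|\le2p$ and $\sum_\tau|\chi_\tau|\le2n$. Each vertex $i$ lies in $\chi_\tau$ for an interval $\alpha_i\le\tau\le\gamma_i$. If $a_{ij}\neq0$, then both $i$ and $j$ lie in the set with index $\tau_{ij}=\max(\alpha_i,\alpha_j)$.

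For each $i\in\chi_\tau$, introduce two unknowns $x_{i,\tau},\sigma_{i,\tau}$ and two equations,
$$\sigma_{i,\tau}=\sigma_{i,\tau-1}+\sum_{j:\ a_{ij}\ne0,\ \tau_{ij}=\tau}a_{ij}x_{j,\tau},\qquad\begin{cases}x_{i,\tau+1}=x_{i,\tau}&\text{if }\tau<\gamma_i,\\ \sigma_{i,\tau}=b_i&\text{if }\tau=\gamma_i.\end{cases}$$
The term $\sigma_{i,\tau-1}$ is omitted when $\tau=\alpha_i$. Grouped by $\tau$, this system is block tridiagonal, with blocks of order at most $4p$.

The homogeneous equations express every unknown in terms of the $x_i:=x_{i,\alpha_i}$, and the remaining equations then read $Ax=b$. After an $\eta$-near perturbation, the same substitution multiplies each $a_{ij}$ by $O(n)$ factors of the form $1+O(\eta)$. In either case, the extended system is nonsingular exactly when the reduced one is. Applying this to a nonsingular matrix with the pattern of $A$ gives structural nonsingularity. ∎

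### B. A normwise inverse

In this subsection and the next, $A$ has order $n$ and bandwidth $\beta\ge1$, and $\mu=\mathrm{poly}$ is a power of two with
$$\mu\ge100n,\qquad\|A\|_\infty\le1,\qquad\|A^{-1}\|_\infty\le\mu. \tag{8}$$
The first lemma is nested dissection, in a form close to that of Pan and Reif [21].

**Lemma 5 (Factored inverse).** In time $\tilde O(n\beta^{\omega-1})$, one can compute $n\times n$ matrices $P,Q$, with fixed-point entries of $O(\log\mu)$ bits, such that $G=PQ^{\mathsf T}$ satisfies $\|G-A^{-1}\|_\infty\le\mu^{-6}$. Column $a$ of both $P$ and $Q$ is supported in an interval $I(a)\ni a$, and each index lies in $I(a)$ for only $O(\beta\log n)$ values of $a$.

*Proof.* Round $A$ to fixed point, changing its inverse by at most $\mu^{-7}$ in norm. The matrix $M=A^{\mathsf T}A$ has bandwidth $2\beta$. Its eigenvalues lie in $[\mu^{-4},\mu]$, and so do those of its principal submatrices and their Schur complements.

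Split the index range recursively. An interval $I$ is divided into its middle $\min(2\beta,|I|)$ indices $S$, and the two remaining intervals $I_1,I_2$. Put $J=I_1\cup I_2$. Let $Z_I$ be the matrix that equals the identity on the rows $S$ and $-M_J^{-1}M_{J,S}$ on the rows $J$. Let $\Sigma_I=Z_I^{\mathsf T}M_IZ_I$ be the Schur complement. Padding with zeros, we have
$$M_I^{-1}=M_{I_1}^{-1}+M_{I_2}^{-1}+Z_I\Sigma_I^{-1}Z_I^{\mathsf T},\qquad\text{and hence}\qquad A^{-1}=\sum_IZ_I\,(AZ_I\Sigma_I^{-1})^{\mathsf T}.$$

The two factors of each term give the columns $S$ of $P$ and $Q$. For $a\in S$, let $I(a)$ be $I$ widened by $\beta$ on each side. An index lies in $O(1)$ widened intervals at each depth, which proves the claim about supports. All the factors have norm $\mu^{O(1)}$. It therefore suffices to find each $Z_I$ and $\Sigma_I^{-1}$ to absolute accuracy $\mu^{-c}$, for a large constant $c$.

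Work from the leaves upward. The factors already stored define an operator $H$ with $\|\mathrm{Id}-HM_J\|_2\le1/2$. By tiling into blocks of order $\beta$, we can apply $H$ or $M_J$ to $|S|$ vectors in time $\tilde O(|I|\beta^{\omega-1})$. The iteration $Y\leftarrow Y-H(M_JY+M_{J,S})$ halves the error at each step, and so gives $Z_I$ in $O(\log\mu)$ steps.

Next, the iteration $Y\leftarrow Y(2\,\mathrm{Id}-\Sigma_IY)$, started at $\mathrm{Id}/(2\mu)$, squares the residual $\mathrm{Id}-\Sigma_IY$ at each step. It gives $\Sigma_I^{-1}$ in $O(\log\mu)$ steps.

In both iterations, products are formed exactly and each iterate is rounded to a sufficiently fine grid $\mu^{-O(1)}$. The final accuracy is set by this grid, and not by the accuracy of $H$. Errors therefore do not accumulate between levels. Summing the cost over the $O(\log n)$ levels proves the lemma. ∎

We need to find the large coordinates of $Gv$ without forming the whole vector. As in [22], we do this with random sums stored on a tree.

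**Lemma 6 (Large coordinates).** After $\tilde O(n\beta)$ preprocessing, one can maintain a set $U$ of indices under deletions, at cost $\tilde O(\beta)$ each, and answer the following queries. Given a sparse vector $v$ with fixed-point entries of $O(\log\mu)$ bits, report every $j\in U$ with $|(Gv)_j|\ge\mu^{-2}$, together with the exact value $(Gv)_j$. A query costs $\tilde O(\beta(1+|\operatorname{supp}v|+h))$, where
$$h=\#\{j\in U:|(Gv)_j|\ge\mu^{-4}\}.$$
In any fixed sequence of operations, each query fails with probability at most $2n/\mu$.

*Proof.* Choose $c_j$ independently and uniformly from $\{1,\dots,\mu\}$. For each interval $J$ of a balanced binary tree on the indices, store the row vector $\pi_J=\sum_{j\in J\cap U}c_jP_{j,:}$ exactly. A row of $P$ has $O(\beta\log n)$ nonzeros and occurs in $O(\log n)$ of these sums. This gives the costs of preprocessing and deletion.

For a query, form $y=Q^{\mathsf T}v$, which has $\tilde O(\beta|\operatorname{supp}v|)$ nonzeros. Search from the root, entering $J$ only if $|\pi_Jy|\ge\mu^{-2}/2$. At each leaf $j$ that is entered, evaluate $(Py)_j$ and test it.

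Suppose that $J$ contains an index $j$ that must be reported. Given the other coefficients, at most one value of $c_j$ causes $J$ to be skipped. There are fewer than $2n$ intervals, which gives the failure bound. Conversely, an entered interval contains some $j\in U$ with $|(Gv)_j|\ge\mu^{-2}/(2n\mu)\ge\mu^{-4}$. So only $O(1+h\log n)$ intervals are tested.

In the product $\pi_Jy$, a column $a\notin J$ contributes only if $I(a)$ contains an endpoint of $J$. There are $O(\beta\log n)$ such columns. The columns $a\in J\cap\operatorname{supp}y$ are read from a sorted list, and number at most $|\operatorname{supp}y|$ in total at each depth. ∎

### C. Refinement

A normwise solve resolves only the largest coordinates of $x$. Ordinary iterative refinement would reach the smallest ones only by computing the largest to a huge number of digits. Algorithm 2 instead *closes* a row or column once it is far above the current size of the residual, and never works on it again.

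> **Algorithm 2: Refine$(A,b)$**
> 1. Set $\hat x\leftarrow0$ and $\rho\leftarrow b$. All rows and columns are open.
> 2. If $\rho=0$, return $\hat x$. Otherwise let $\theta$ be the least power of two with $\theta\ge\|\rho\|_\infty$.
> 3. Close each column $j$ with $|\hat x_j|\ge\mu^8\theta$.
> 4. Close each row $i$ with $\max_j|a_{ij}\hat x_j|\ge\mu^4\theta$, and set $\rho_i\leftarrow0$.
> 5. Let $v$ be $\rho/\theta$, truncated toward zero to multiples of $\mu^{-6}$.
> 6. Set $d_j\leftarrow\theta(Gv)_j$ if column $j$ is open and $|(Gv)_j|\ge\mu^{-2}$. Set $d_j\leftarrow0$ otherwise.
> 7. Set $\hat x\leftarrow\hat x+d$, and $\rho_i\leftarrow\rho_i-(Ad)_i$ for each open row $i$. Go to line 2.

Apart from the truncation in line 5, only the update of $\rho$ is rounded. We use enough precision to make its error at most $\mu^{-4}(|\rho|+|A||d|)$.

**Lemma 7 (Refinement).** Assume (8) and $\kappa(A,b)\le\mu$, and let $P,Q$ be given. With probability at least $1-28n^2/\mu$, Algorithm 2 runs in time $\tilde O(n\beta)$ and returns a vector that is $\mu^{-1}$-near $x=A^{-1}b$.

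*Proof.* We first analyze the run in which line 6 is always carried out correctly. Put $r=|A||x|$, and define $e=b-A\hat x-\rho$ and $z=A^{-1}\rho$. Then
$$x-\hat x=z+A^{-1}e. \tag{9}$$
Within a round, we take these quantities just after line 4. By (8) and Lemma 5,
$$\|z\|_\infty\le\mu\theta,\qquad\|\theta Gv-z\|_\infty\le2\mu^{-5}\theta,\qquad\|d\|_\infty\le2\mu\theta. \tag{10}$$
In particular, $d_j\ne0$ implies $|d_j-z_j|\le3\mu^{-3}|z_j|$.

*The level $\theta$ drops by a factor of at least $\mu$ in each round.* Assume this for the earlier rounds, and let row $i$ be open. Before rounding, its new residual is $\sum_ja_{ij}(z_j-d_j)$. An open column has $|z_j-d_j|\le2\mu^{-2}\theta$. A closed column has $|\hat x_j|\ge\mu^8\theta$ and $|a_{ij}\hat x_j|<\mu^4\theta$, so $|a_{ij}|<\mu^{-4}$. Including the rounding error, the new residual is at most
$$\big(2\mu^{-2}+n\mu^{-3}+\mu^{-4}(1+2\mu)\big)\theta\le\theta/\mu .$$

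*Invariants.* We prove by induction that, throughout the run,
$$|e|\le7\mu^{-3}r,\qquad\text{and each }\hat x_j\text{ is zero or satisfies }|\hat x_j-x_j|\le|x_j|/\mu. \tag{11}$$
As long as (11) holds, the bound $\kappa(A,b)\le\mu$ and (9) give
$$|A^{-1}e|\le\frac{|x|}{4\mu},\qquad|z|\le\tfrac32|x|,\qquad|d|\le2|x|,\qquad|\rho|\le2r. \tag{12}$$
Moreover, $\hat x_j=0$ implies $|x_j|\le2|z_j|\le2\mu\theta$.

*Counting, as long as (11) holds.* An open column has $|x_j|\le2\mu^8\theta$. If also $|(Gv)_j|\ge\mu^{-4}$, then (10) and (12) give $|x_j|\ge\mu^{-5}\theta$. Since $\theta$ drops by a factor of at least $\mu$, this happens to each column in at most 15 rounds.

An open row has $r_i\le2n\mu^4\theta+2\mu\theta\le\mu^5\theta$, where the two terms account for the columns with $\hat x_j\neq0$ and $\hat x_j=0$. If $v_i\ne0$, then row $i$ is open and $r_i\ge|\rho_i|/2\ge\mu^{-7}\theta$. This happens to each row in at most 13 rounds. Every round closes a row or has $v\ne0$, so there are at most $14n$ rounds.

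*The invariants persist.* While row $i$ is open, $e_i$ changes only through rounding. By (12), the change is at most $4\mu^{-4}r_i$ per round, and so at most $\mu^{-3}r_i$ in total.

If row $i$ is closed at level $\theta$, then $r_i\ge\mu^4\theta/2$. Closing it changes $e_i$ by at most $\theta$. That round and each later one, at level $\theta'$, change $e_i$ by at most $\|d\|_\infty\le2\mu\theta'$. These changes sum to at most $3\mu\theta\le6\mu^{-3}r_i$. This proves the first invariant.

If $d_j\ne0$, then by (9) the new error in coordinate $j$ is at most
$$|z_j-d_j|+|(A^{-1}e)_j|\le5\mu^{-3}|x_j|+|x_j|/(4\mu)\le|x_j|/\mu .$$
This proves the second invariant. At termination $z=0$, and (9) and (12) give the stated accuracy.

*Cost.* Implement line 6 by Lemma 6, with $U$ the set of open columns. The correct run is deterministic, so its at most $14n$ queries form a fixed sequence. This gives the probability bound. By the counts above, the sums of $|\operatorname{supp}v|$ and of $h$ over all the rounds are $O(n)$.

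Lines 2–5 use priority queues on the numbers $|\rho_i|$, $|\hat x_j|$ and $|a_{ij}\hat x_j|$ of the open rows and columns. Each nonzero $d_j$ changes $O(\beta)$ keys. The total cost is therefore $\tilde O(n\beta)$.

All increments of $\hat x_j$ occur at levels within a factor $\mu^{14}$ of one another, so $O(\log\mu)$ bits hold their sum exactly. Each round extends the exponent range by $O(E_A+\log\mu)$, where $E_A$ bounds the exponents of $A$. The range therefore stays polynomially bounded. ∎

### D. Scaling

Call a vector $w>0$ of powers of two a *$\kappa$-scaling* of a nonsingular matrix $B$ if
$$|B^{-1}||B|w\le4\kappa w .$$
Given such a vector, choose a diagonal matrix $R$ of powers of two with $(|B|w)_i\le R_{ii}\le4(|B|w)_i$. Then $A=R^{-1}B\operatorname{diag}(w)$ satisfies $\|A\|_\infty\le1$ and $\|A^{-1}\|_\infty\le16\kappa$.

Let Solve$(B,b,w)$ denote the procedure that applies this scaling, runs Lemma 5 and Algorithm 2, and scales the answer back. If $\kappa(B,b)\le\kappa$ and $\mu\ge\max(16\kappa,100n)$, then Lemma 7 applies to it.

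Comparing with (2), we see that a well-conditioned solution without zero coordinates is itself a scaling. Algorithm 3 obtains such a solution for each matrix by solving a system with one row and one column fewer.

> **Algorithm 3: Scale$(I)$, for an interval $I$ and a matrix $B$ of bandwidth $\beta$**
> 1. If $I$ is empty, return the empty vector.
> 2. Let $S$ be the middle $\min(\beta,|I|)$ indices of $I$, and let $I_1,I_2$ be the remaining intervals.
> 3. Set $J\leftarrow I_1\cup I_2$ and $w\leftarrow(\mathrm{Scale}(I_1),\mathrm{Scale}(I_2))$.
> 4. For each $s\in S$, in increasing order:
>    - set $\hat y_J\leftarrow\mathrm{Solve}(B_J,-B_{J,s},w)$ and $\hat y_s\leftarrow1$;
>    - set $J\leftarrow J\cup\{s\}$, and let $w$ be $|\hat y|$ rounded to the nearest powers of two.
> 5. Return $w$.

**Lemma 8 (Full bands).** Let $B$ be obtained by dithering, with $L\ge24n^4/\varepsilon$, a matrix of order $n$ and bandwidth $\beta\ge1$ that has no zeros inside the band. For each fixed $b$, with probability at least $1-2\varepsilon$, the matrix $B$ is nonsingular and Solve$(B,b,\mathrm{Scale}(\{1,\dots,n\}))$ returns a vector that is $\varepsilon$-near $B^{-1}b$, in time $\tilde O(n\beta^\omega)$.

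*Proof.* The $n$ pairs $(J,s)$ that occur in Algorithm 3 do not depend on the random choices. Write $J'=J\cup\{s\}$, and let $\mathbf 1_s$ be the unit vector at $s$. Put $\kappa=n^2K$.

Apply (6) to the systems $(B_J,B_{J,s})$, $(B_{J'},\mathbf 1_s)$ and $(B,b)$. There are at most $3n$ of them, and each fails with probability at most $8n^3/L$. So with probability at least $1-\varepsilon$, they are all nonsingular and have condition (2) at most $\kappa$.

On the same event, $B_{J'}^{-1}\mathbf 1_s$ has no zero coordinate. Indeed, consecutive elements of $J'$ differ by at most $\beta$, so any index is joined to $s$ by a path of nonzero entries. This path, together with the diagonal entries off it, gives a monomial of the relevant cofactor. The cofactor is thus a nonzero polynomial, and Lemma 2 has already been applied to it.

Let $\mu$ be the least power of two with $\mu\ge16\kappa$. We show by induction that $w$ is always a $\kappa$-scaling of $B_J$. In line 3 this holds because $B_J$ is block diagonal.

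In line 4, Lemma 7 shows that $\hat y$ is $\mu^{-1}$-near the vector $y$ with $y_J=-B_J^{-1}B_{J,s}$ and $y_s=1$. This vector is a nonzero multiple of $B_{J'}^{-1}\mathbf 1_s$. Hence it has no zero coordinate, and $|B_{J'}^{-1}||B_{J'}||y|\le\kappa|y|$. The new $w$ lies between $|y|/2$ and $2|y|$, so it is a $\kappa$-scaling of $B_{J'}$. The constant does not deteriorate along the recursion, because $y$ depends only on $B$ and not on the previous scaling.

The last call to Solve gives the stated accuracy. The $n+1$ calls fail with total probability at most $28n^2(n+1)/\mu\le\varepsilon$.

An interval $I$ makes at most $\beta$ calls, each of cost $\tilde O(|I|\beta^{\omega-1})$, and the intervals at each of the $O(\log n)$ depths are disjoint. This gives the run-time. Each $w_j$ is within a factor of two of a ratio of minors of $B$, so the exponents also do not compound along the recursion. ∎

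### E. Proof of Theorem 2

**General matrices:** By Lemma 4, with the tolerance divided by $O(n)$, it suffices to treat a structurally nonsingular matrix of bandwidth $\beta=O(k\log n)$. Write $n$ for its order, and let $B'$ be its dithered version. By Lemma 2, $B'$ is nonsingular with probability at least $1-\varepsilon$. Put $x'=B'^{-1}b$.

Fix in advance $F=O(E+\log(n/\varepsilon))$ such that every possible entry of $B'$ and $b$ is a multiple of $2^{-F}$ and has absolute value at most $2^F$. Let $\Omega$ be a power of two with $\Omega\ge n!\,2^{2nF}$ and $\log\Omega=O(nF)$. By Cramer's rule, the entries of $B'^{-1}$ and $x'$ are at most $\Omega$ in absolute value, and the nonzero entries of $x'$ are at least $1/\Omega$.

Fill each zero inside the band with a dithered copy of $\zeta$, the largest power of two below $\varepsilon/(40n^2\Omega^3)$. The exponent of $\zeta$ takes only $O(\log(nE/\varepsilon))$ bits to store. The filled matrix $B$ satisfies the hypothesis of Lemma 8, and
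$$\|B'^{-1}(B-B')\|_\infty\le2n^2\Omega\zeta\le\frac{\varepsilon}{20\Omega^2},\qquad\text{so}\qquad\|B^{-1}b-x'\|_\infty\le\frac{\varepsilon}{10\Omega}.$$

Compute $B^{-1}b$ by Lemma 8, and replace by zero each coordinate of absolute value less than $1/(2\Omega)$. The result $\hat x$ is $2\varepsilon$-near $x'$. Thus $\hat x=Dx'$ for a diagonal matrix $D$ that is $2\varepsilon$-near the identity, and $(B'D^{-1})\hat x=b$. This proves part 1.

**Symmetric matrices:** Let $A_1$ be a symmetric dithering of $A$. By (5) and Lemma 3, with probability at least $1-\varepsilon$ it is nonsingular and $\kappa(A_1,b)\le\kappa_1$, where $\kappa_1=n^2K(1+n^2K)=\mathrm{poly}$.

Apply part 1 to $(A_1,b)$ with tolerance $\varepsilon/(4\kappa_1)$. By Lemma 1, the output is $\hat x=DA_1^{-1}b$, where $D$ is diagonal and $\varepsilon$-near the identity. Therefore
$$(D^{-1}A_1D^{-1})\,\hat x=D^{-1}b .$$
This is the required symmetric system. Its matrix is congruent to $A_1$.

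**Inertia:** Let $c$ be a dithered vector of ones. No row of $A_1^{-1}$ is zero, so the numerators of $A_1^{-1}c$ in Cramer's rule are nonzero polynomials. By Lemmas 2 and 3, with probability at least $1-\varepsilon$ the vector $A_1^{-1}c$ has no zero coordinate and $\kappa(A_1,c)\le\kappa_1$.

As above, compute $w$ within a factor of two of $|A_1^{-1}c|$, and put $r=|A_1|w$. Then
$$|(A_1)_{ij}|\le r_i/w_j,\qquad|(A_1^{-1})_{ij}|\le4\kappa_1w_i/r_j .$$
Let $\Delta$ be a diagonal matrix of powers of two, with $\Delta_{ii}$ within a factor of two of $\sqrt{w_i/r_i}$. Multiplying each inequality by its transpose shows that $A_2=\Delta A_1\Delta$ has entries $O(1)$, and that its inverse has entries $O(\kappa_1)$. So the eigenvalues of $A_2$ exceed $2\sigma_0$ in absolute value, for a known power of two $\sigma_0=1/\mathrm{poly}$.

Order the indices by the reverse of the order in Lemma 4. Choose $\sigma$ at random among $L\ge n^2/\varepsilon$ equally spaced points of $[0,\sigma_0)$. The leading principal submatrices of $A_2$ have at most $n^2$ eigenvalues in all. With probability at least $1-\varepsilon$, each of them is at distance at least $\sigma_0/(2L)$ from $\sigma$.

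Run symmetric elimination on $A_2-\sigma\,\mathrm{Id}$ without pivoting, rounding each updated entry to a fixed-point grid. The fronts have order $O(k\log n)$, so this takes $\tilde O(nk^2)$ operations. Each rounding is equivalent to a symmetric change of the same entry in the initial matrix. A grid of spacing $1/\mathrm{poly}$ keeps the total change below $\sigma_0/(4L)$ in norm.

All leading submatrices therefore keep polynomially bounded inverses. It follows that the computed Schur complements and reciprocal pivots are polynomially bounded, so logarithmic precision suffices. The shift and the roundings move no eigenvalue of $A_2$ across zero. By Sylvester's law, the signs of the pivots give the inertia of $A_2$, which is that of $A_1$ and of $\tilde A$. ∎

## V. Discussion

On graphs of small tree-width, the Newton step can be computed in nearly linear time with the same kind of guarantee as a gradient from reverse-mode AD. Exploding adjoints, vanishing adjoints and exponential condition numbers affect only the exponents of the numbers involved. Any coordinate of the step that is insensitive to relative changes in the local derivatives is computed to high relative accuracy, however small it is.

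The guarantee is a backward one, and it takes the local derivatives as given. It does not cover errors made while evaluating the states. The constant in the precision bound is also large, because several polynomial losses are composed. We have not implemented the algorithm, and do not claim that its present thresholds suit double precision.

The bound $\tilde O(N\,\mathrm{tw}^\omega)$ exceeds the count of exact field operations in [4] by a factor of $\mathrm{tw}$, up to logarithms. This factor comes entirely from Algorithm 3, which restores the vertices of a separator one at a time. Once the scaling is known, the factorization costs $\tilde O(N\,\mathrm{tw}^{\omega-1})$ and the solve costs $\tilde O(N\,\mathrm{tw})$. It remains open whether a whole separator can be restored at once, and whether the dithering can be made deterministic.
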